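\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{Semantic Communication with a Fixed Language:\\ The Exact Trade-off between Performance and Learnability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A semantic encoder is often fixed before its source is known, leaving the receiver to learn the source from the messages. Lahoud and Khawam argued that such encoders face a trade-off between performance and learnability. This paper determines that trade-off. We call a language $(\rho,\Lambda)$-learnable if, for every finite family $\Theta$ of sources, a receiver can keep the total rate plus weighted distortion within $\rho$ times that of a system designed for the true source, plus a learning cost $\Lambda\ln|\Theta|$. We first give a single-letter necessary and sufficient condition for a language to have this property. We then optimize over all languages and find, in closed form, the exact set of pairs $(\rho,\Lambda)$ that can be guaranteed under logarithmic loss and under squared error. For $\Lambda\le2$ it is given by $1/\rho+1/\Lambda\le1$. An explicit encoder and receiver attain the entire boundary, with no dependence on dimension or conditioning. Finally, we determine the trade-off of every finite distortion matrix within a factor $\Lambda$. It is governed by how closely the distortion can be approximated by a logarithmic loss.
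\end{abstract}

\section{Introduction}

Semantic communication judges a link by how well it conveys meaning. In the terminology of \cite{Shao24}, a system may \emph{design} a language for a known source or \emph{exploit} a language that is already in place. A standardized or pre-trained encoder falls between these cases. It is designed once, and it must then serve users whose meaning distributions were unknown to the designer.

Lahoud and Khawam \cite{LK25} studied a receiver that learns the meaning distribution through a fixed effective transmission matrix $A$. They showed that the prior is identifiable exactly when $A$ has full column rank. They also bounded the distortion gap after $T$ messages by a multiple of $1/(\sigma_{\min}(A)\sqrt T)$. From these results and from experiments, they concluded that good immediate performance tends to conflict with learnability. Their analysis concerns a given encoder, so it leaves the design question open. Can one language be efficient for every source and also easy to learn from? If not, how much of one property must be given up for the other?

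This paper answers both questions. We measure performance by the factor $\rho$ lost against the best language for the true source, and learnability by the cost $\Lambda$ paid per nat of uncertainty about that source. Theorem~\ref{thm:condition} replaces the rank condition with an information inequality that identifies every pair $(\rho,\Lambda)$ achieved by a given language. Theorem~\ref{thm:frontier}, the main result, gives the exact frontier over all languages for logarithmic loss and squared error. Theorem~\ref{thm:general} treats each finite distortion matrix individually. It shows that learnable languages exist at all operating points only for distortions equivalent to a logarithmic loss, and that they then do exist.

\section{Related Work}

Source-independent encoders go back to dithered quantization \cite{Ziv85} and the additive test channel \cite{Zamir96}. These lose a constant number of bits \emph{per dimension}, which says little when a high-dimensional meaning is described in a few bits. {\O}stergaard and Zamir \cite{OZ11} showed that the multiplicative rate loss of the Gaussian test channel at a prescribed distortion can be unbounded. Harbuzova {\it et al.} \cite{HOP26} recently bounded the per-dimension price of an unknown distortion metric, and Juba {\it et al.} \cite{JKKS11} treated lossless compression under mismatched priors. None of these works charges the receiver for learning the source. Weinberger and Zamir \cite{WZ25} study exploration in lossy compression, but there the reconstruction codebook adapts to the source.

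Learning a decoder from noisy observations is the empirical Bayes problem of Robbins \cite{Robbins56}. The form of our guarantee follows Vovk \cite{Vovk98}, who found the optimal pairs of constants for prediction with expert advice when outcomes are fully observed. Here the outcomes are never revealed, and the observation channel must itself be chosen and paid for.

Several of our tools are borrowed. Theorem~\ref{thm:condition} combines the information-ratio and minimax method \cite{RVR16,LS19} with soft covering \cite{Wyner75,Hayashi06}. Revealing a random number of samples, or a Gaussian observation of random strength, is the device behind the pinning lemma and stochastic localization \cite{EM21}. Bounding the information in repeated samples by a rate plus a distortion is standard in Bayesian learning \cite{Barron98,JZV22}. The first phase of our length distribution has the exponential form of the randomized ski-rental strategy \cite{KMMO94}. To our knowledge, the trade-off with the learning cost, the receiver that attains it, and the matching converse are new.

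\section{System Model}

All logarithms are natural, and $\KL$ denotes relative entropy.

\subsection{Sequential Transmission Model}

Let $\cW$ be a set of $N$ meanings. A \emph{language} is a memoryless channel $A$ that maps a meaning $w$ to a received message with law $A_w$. It plays the role of the effective transmission matrix in \cite{LK25}, although we allow infinite message spaces. At time $t$, the meaning $W_t$ produces a message $S_t$. The receiver then outputs a reconstruction $\hat W_t$ based on $S^t=(S_1,\dots,S_t)$. We consider three kinds of distortion $d(w,v)$.
\begin{itemize}
\item \emph{Logarithmic loss.} Each meaning has a label law $P_w$ on a finite set $\cY$. A reconstruction $v$ is a law on $\cY$, and $d(w,v)=\KL(P_w\|v)$.
\item \emph{Squared error.} Meanings and reconstructions lie in a Euclidean space, and $d(w,v)=\frac12\|w-v\|^2$.
\item \emph{Finite matrix.} There are $K$ reconstructions, $0\le d\le d_{\max}$, and each meaning has a reconstruction with zero distortion.
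\end{itemize}

\subsection{Performance Metrics}

Before time $t$, the receiver chooses a law $Q_t$ for the next message, based on $S^{t-1}$. For a weight $\beta>0$, the cost of the transmission is
\begin{equation}
J_t=\KL(A_{W_t}\|Q_t)+\beta\,d(W_t,\hat W_t).
\end{equation}
The first term is the rate. With common randomness, it is the number of nats needed to deliver a sample of $A_{W_t}$ using a code built for $Q_t$, up to a logarithmic term and a constant \cite{HJMR10}.

For a prior $p$, define
\begin{equation}
B(p)=\min_v\E_p\,d(W,v),\qquad
L(p)=\min_{P_{\hat W|W}}\big\{I(W;\hat W)+\beta\,\E\,d(W,\hat W)\big\}.
\end{equation}
Thus $L(p)$ is the cost of the best system designed for $p$. It satisfies $L(p)\le\min\{H(p),\beta B(p)\}$. Under logarithmic loss, $B(p)=I(W;Y)$ for a label $Y\sim P_W$, and $L$ is the information bottleneck cost \cite{TPB99}. For an observation $O$ we write $B(W|O)=\E B(P_{W|O})$, and similarly $L(W|O)$.

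A \emph{codebook} is a finitely supported law $\nu$ on reconstructions. Its cost on a meaning $w$ is
\begin{equation}\label{eq:ell}
\ell_\nu(w)=\min_{\xi}\big\{\KL(\xi\|\nu)+\beta\,\E_{v\sim\xi}\,d(w,v)\big\}
=-\ln\sum_v\nu(v)e^{-\beta d(w,v)}.
\end{equation}
The usual variational formula for mutual information gives $L(p)=\min_\nu\E_p\ell_\nu(W)$. By Carath\'eodory's theorem, $N$ atoms suffice.

\subsection{Distribution Learning Problem}

A source $\theta$ emits independent meanings $W_t\sim p_{\theta,t}$. It is \emph{stationary} if $p_{\theta,t}$ does not depend on $t$, as in \cite{LK25}.

\begin{definition}\label{def:learn}
Let $\rho,\Lambda\in(1,\infty)$. A language is \emph{$(\rho,\Lambda)$-learnable} if, for every $T$ and every finite family $\Theta$ of sources, some receiver satisfies
\begin{equation}\label{eq:def}
\sum_{t=1}^T\E_\theta J_t\le\rho\sum_{t=1}^TL(p_{\theta,t})+\Lambda\ln|\Theta|+1
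\qquad\text{for all }\theta\in\Theta.
\end{equation}
\end{definition}

The last term could be any positive constant without changing the results.

\subsection{Key Assumptions}

\begin{enumerate}
\item The language may depend on $d$, $\beta$, $\rho$ and $\Lambda$. It is fixed before the family of sources is chosen.
\item The receiver knows the language and the family, and may randomize. It never observes a meaning or a distortion.
\item The cost of computation is not counted.
\end{enumerate}

\section{The Trade-off between Performance and Learnability}

We first characterize what a given language achieves and then optimize the language. Convergence rates and general distortions follow.

\subsection{Fundamental Learnability}

\begin{theorem}[Single-Letter Condition for Learnability]\label{thm:condition}
For any language $A$ and any of the distortions above, the following are equivalent.
\begin{enumerate}
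\item[(i)] $A$ is $(\rho,\Lambda)$-learnable.
\item[(ii)] For every Markov chain $Z-W-S$ with $Z$ finite and $P_{S|W}=A$,
\begin{equation}\label{eq:condition}
I(W;S)+\beta B(W|S)\le\rho\,L(W|Z)+\Lambda\,I(Z;S).
\end{equation}
\item[(iii)] For every $T$ and every finite family of codebook sequences $(\nu_{\theta,t})_{\theta\in\Theta,\,t\le T}$, some receiver satisfies
\begin{equation}\label{eq:individual}
\sum_{t=1}^T\E J_t\le\rho\min_{\theta}\sum_{t=1}^T\ell_{\nu_{\theta,t}}(w_t)+\Lambda\ln|\Theta|+1
\end{equation}
on every individual sequence of meanings $w_1,\dots,w_T$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:condition}.
\end{proof}

The variable $Z$ represents what the receiver does not yet know about the source. Condition \eqref{eq:condition} says that whenever ignorance of $Z$ is expensive, the messages must reveal $Z$ at a proportional rate. The receiver has no need to distinguish priors that it can serve with one strategy. This is why rank and singular values do not appear.

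\subsection{The Exact Frontier}

For $\beta>1$, define
\begin{equation}
\psi_\beta(\Lambda)=\max_{x\in\{0,1,2,\dots\}}
\Big[\frac1\Lambda+\Big(1-\frac1\Lambda\Big)\frac x\beta\Big]\Big(1-\frac1\beta\Big)^{x}.
\end{equation}
Its continuous counterpart is
\begin{equation}
\psi_\infty(\Lambda)=\max_{x\ge0}\Big[\frac1\Lambda+\Big(1-\frac1\Lambda\Big)x\Big]e^{-x}
=\begin{cases}1/\Lambda,&\Lambda\le2,\\[2pt]
(1-1/\Lambda)\,e^{-(\Lambda-2)/(\Lambda-1)},&\Lambda\ge2.\end{cases}
\end{equation}

\begin{theorem}[Exact Trade-off]\label{thm:frontier}
Let $\rho,\Lambda\in(1,\infty)$.
\begin{enumerate}
\item[(a)] Fix $\beta>1$. Every logarithmic-loss problem has a $(\rho,\Lambda)$-learnable language if and only if
\begin{equation}\label{eq:frontier}
\frac1\rho+\psi_\beta(\Lambda)\le1.
\end{equation}
\item[(b)] Fix $\beta>0$. Every squared-error problem, in every dimension, has a $(\rho,\Lambda)$-learnable language if and only if $1/\rho+\psi_\infty(\Lambda)\le1$.
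\end{enumerate}
Both conditions remain necessary if Definition~\ref{def:learn} is restricted to stationary sources.
\end{theorem}

\begin{proof}
Necessity is proved in Appendix~\ref{app:converse}. For sufficiency, we construct a language and a receiver that satisfy \eqref{eq:individual}, even without its last term. In case (b), rescale the meanings so that $\beta=1$.

\paragraph{Observations of length $a$}
In case (a), $Y_a$ consists of $a$ independent labels drawn from $P_w$. In case (b), $Y_a$ is a standard Brownian motion with drift $w$, evaluated at time $a\ge0$. Let $P_w^a$ be the law of $Y_a$. Define $P_v^a$ in the same way for a reconstruction $v$, so that $\KL(P_w^a\|P_v^a)=a\,d(w,v)$. For a codebook $\nu$, set
\[
P_\nu^a=\sum_v\nu(v)P_v^a,\qquad F_{w,\nu}(a)=\KL(P_w^a\|P_\nu^a).
\]
Then $F_{w,\nu}(0)=0$. Data processing, applied to the joint laws $\xi(v)P_w^a$ and $\nu(v)P_v^a$, gives
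\begin{equation}\label{eq:resolv}
F_{w,\nu}(a)\le\KL(\xi\|\nu)+a\,\E_{v\sim\xi}\,d(w,v)\qquad\text{for every }\xi.
\end{equation}

Let $\hat w$ be the posterior mean of $v$ given $Y_a$, computed as if $v\sim\nu$ and $Y_a\sim P_v^a$. When the true meaning is $w$,
\begin{equation}\label{eq:deriv}
\E\,d(w,\hat w)=\dot F_{w,\nu}(a),
\end{equation}
where the dot is the forward difference in case (a) and the derivative in case (b). In case (a), this is the chain rule. In case (b), it is the mismatched estimation identity \cite{Verdu10}, which can be checked directly. The function $\Phi(a,y)=\ln\sum_v\nu(v)e^{\langle v,y\rangle-a\|v\|^2/2}$ satisfies $\nabla\Phi=\hat w$ and $\partial_a\Phi+\frac12\Delta\Phi=-\frac12\|\hat w\|^2$. Applying It\^o's formula to $F_{w,\nu}(a)=\frac a2\|w\|^2-\E\Phi(a,Y_a)$ yields \eqref{eq:deriv}.

\paragraph{The language}
The message is $S=(\tau,Y_\tau)$, where the length $\tau$ is drawn independently of the meaning. We specify its tail $G(a)=\Pr(\tau>a)$.

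In case (a), put $b=\beta/(\beta-1)$, $r=\beta/(\beta+\Lambda-1)$ and $G(-1)=1$. For integers $a\ge0$, let
\begin{align*}
G(a)&=\max\big\{\rho-b\,(\rho-G(a-1)),\ r\,G(a-1)\big\},\\
c(a)&=G(a)+\beta\big(G(a-1)-G(a)\big)=\min\{\rho,\ \Lambda r\,G(a-1)\}.
\end{align*}
The sequence $G$ is positive and decreasing. Let $x\ge0$ be the first integer with $\Lambda rG(x-1)\le\rho$. Up to that point $G(a-1)=\rho-(\rho-1)b^a$, which shows that $x$ is finite. Afterwards $G$ decays geometrically with ratio $r$. Hence
\[
\sum_{a\ge0}c(a)=\rho x+\frac{\Lambda\beta}{\Lambda-1}\big(\rho-(\rho-1)b^x\big).
\]
This sum is at most $\rho\beta$ exactly when $[1/\Lambda+(1-1/\Lambda)x/\beta]\,b^{-x}\le1-1/\rho$, which holds by \eqref{eq:frontier}.

In case (b), let $G(a)=\rho-(\rho-1)e^a$ up to the first $x\ge0$ with $\Lambda G(x)\le\rho$. For $a\ge x$, let $G(a)=G(x)e^{-(\Lambda-1)(a-x)}$. Put $c=G-G'=\min\{\rho,\Lambda G\}$. Then
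\[
\int_0^\infty c(a)\,da=\rho x+\frac{\Lambda}{\Lambda-1}\big(\rho-(\rho-1)e^x\big)\le\rho,
\]
by the condition in (b).

Write $\int$ for the sum in case (a). In both cases $c$ is nonincreasing, and
\begin{equation}\label{eq:cprops}
c(0)\le\rho,\qquad \textstyle\int c\le\rho\beta,\qquad c\le\Lambda G.
\end{equation}

\paragraph{Shortening a message}
By \eqref{eq:cprops}, we can couple $\tau$ with a length $\tau'\le\tau$ whose tail is $\Pr(\tau'>a)=c(a)/\Lambda$. The receiver can produce $(\tau',Y_{\tau'})$ from $S$ without knowing $w$. It discards labels in case (a) and samples a Brownian bridge in case (b).

Say that the receiver \emph{uses} $\nu$ if it takes $Q$ to be the message law induced by $P_\nu^\tau$ and decodes by the posterior mean. By \eqref{eq:deriv} and Tonelli's theorem, its expected cost on $w$ is
\begin{equation}\label{eq:key}
\E\big[F_{w,\nu}(\tau)+\beta\dot F_{w,\nu}(\tau)\big]
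=\textstyle\int c\,\dot F_{w,\nu}=\Lambda\,\E F_{w,\nu}(\tau').
\end{equation}
Thus rate and distortion together equal $\Lambda$ times the cost of predicting the shortened message. Taking the optimal $\xi$ of \eqref{eq:ell} in \eqref{eq:resolv}, and using \eqref{eq:cprops}, we also have
\begin{equation}\label{eq:compare}
\Lambda\,\E F_{w,\nu}(\tau')\le c(0)\,\KL(\xi\|\nu)+\big(\textstyle\int c\big)\,\E_\xi d(w,v)\le\rho\,\ell_\nu(w).
\end{equation}

\paragraph{The receiver}
Start with uniform weights $\mu_1$ on $\Theta$. At time $t$, use the codebook $\bar\nu_t=\sum_\theta\mu_t(\theta)\nu_{\theta,t}$. Then shorten $S_t$ to $(\tau_t',Y_t')$ and update
\[
\mu_{t+1}(\theta)\propto\mu_t(\theta)\,P^{\tau_t'}_{\nu_{\theta,t}}(Y_t').
\]
Fix a $\theta$ with $\sum_t\ell_{\nu_{\theta,t}}(w_t)<\infty$. Its weight stays positive almost surely. The normalizing constants telescope, so
\[
\prod_tP^{\tau_t'}_{\bar\nu_t}(Y_t')\ge\frac1{|\Theta|}\prod_tP^{\tau_t'}_{\nu_{\theta,t}}(Y_t').
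\]
Divide by $\prod_tP_{w_t}^{\tau_t'}(Y_t')$ and take expected logarithms. Since $\bar\nu_t$ is independent of $(\tau_t',Y_t')$,
\[
\sum_t\E F_{w_t,\bar\nu_t}(\tau_t')\le\sum_t\E F_{w_t,\nu_{\theta,t}}(\tau_t')+\ln|\Theta|.
\]
Multiplying by $\Lambda$ and applying \eqref{eq:key} and \eqref{eq:compare} proves \eqref{eq:individual}.
\end{proof}

The construction has three consequences.
\begin{itemize}
\item It explains the trade-off. The decoder for messages of length $a$ is learned from messages longer than $a$. Fast learning therefore requires a long tail of lengths, and that tail costs rate even after learning is complete.
\item For $\Lambda\le2$, the frontier is $1/\rho+1/\Lambda=1$. Under squared error, the optimal $\tau$ is then exponential. Uncoded transmission with a Rayleigh-distributed gain, known to the receiver, is thus an optimal language.
\item The proof of \eqref{eq:individual} does not use the finiteness of $\cW$, and the receiver does not need the horizon. It applies unchanged to continuous meaning spaces and time-varying sources.
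\end{itemize}

\subsection{Convergence Analysis}

We next remove the need for a finite family of sources. Let $L_k(p)$ be the minimum of $\E_p\ell_\nu(W)$ over codebooks with at most $k$ atoms, so that $L_N=L$.

\begin{corollary}[Convergence without Conditioning]\label{cor:rate}
For a $(\rho,\Lambda)$-learnable language and any $k$ and $T$, one receiver satisfies
\[
\frac1T\sum_{t=1}^T\E J_t\le\rho L_k(p)+\frac{R_T}{T}
\]
for every stationary source $p$. Here $R_T=\Lambda k\ln(eK(T+2))+\rho+1$ for a finite matrix, and $R_T=\Lambda k(|\cY|+1)\ln(e(T+2))+\rho(1+\beta)+1$ for logarithmic loss.
\end{corollary}

\begin{proof}
Consider the probability vectors of length $m$ whose entries are multiples of $1/(m(T+1))$. There are at most $\binom{m(T+2)}{m}\le(e(T+2))^m$ of them. Every probability vector $u$ has such an approximation $u'$ with $u'\ge uT/(T+1)$: round each $mTu_i$ upward and pad the total to $m(T+1)$.

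By \eqref{eq:ell}, rounding the weights of a codebook raises $\ell_\nu$ by at most $1/T$. Under logarithmic loss, rounding its atoms adds at most $\beta/T$. For a finite matrix, there are at most $K^k$ choices of atoms. Apply \eqref{eq:individual} to the rounded codebooks and average over $W^T$.
\end{proof}

The learning term is $O(\ln T/T)$ and involves neither $\sigma_{\min}(A)$ nor the number of messages. The benchmark differs from that of \cite{LK25}. They compete, with factor one, against the best decoder for the same language. We compete, with factor $\rho$, against a system whose language is also designed for the source.

\subsection{General Distortion Measures}

Let $d$ be a finite matrix for which $B$ is not identically zero. Write $I(p,P)$ for the mutual information across a channel $P$ with input law $p$. Let $\alpha(d)\in[1,\infty]$ be the infimum of the numbers $\alpha'$ for which some channel $P$ on $\cW$ and some $\kappa>0$ satisfy
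\begin{equation}\label{eq:alpha}
B(p)\le\kappa\,I(p,P)\le\alpha'B(p)\qquad\text{for all }p.
\end{equation}
This measures how far $d$ is from a logarithmic loss. Let $\rho_d(\Lambda)$ be the infimum of the $\rho$ such that, for every $\beta>0$, some language is $(\rho,\Lambda)$-learnable.

\begin{theorem}[Trade-off for Every Distortion Matrix]\label{thm:general}
For every $\Lambda>1$,
\begin{equation}
1+\frac{\alpha(d)}{\Lambda-1}\ \le\ \rho_d(\Lambda)\ \le\ \alpha(d)+\max\Big\{1,\frac{\alpha(d)}{\Lambda-1}\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:general}.
\end{proof}

The two bounds differ by a factor of at most $\Lambda$, so they are asymptotically equal as $\Lambda\to1$. The converse in Theorem~\ref{thm:frontier} uses worst-case problems, but this lower bound applies to each problem separately. In particular, no nontrivial distortion matrix avoids the constraint $(\rho-1)(\Lambda-1)\ge1$ at all operating points.

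\subsection{Special Cases and Design Guidelines}

For metrics, $\alpha(d)$ has a geometric meaning.

\begin{corollary}[Metric Distortion]\label{cor:metric}
Let $d$ be a metric on $\cW$, with $N\ge2$ and reconstructions in $\cW$. Let $\gamma$ be the least number for which some Euclidean embedding $\phi$ satisfies $d(w,w')\le\|\phi(w)-\phi(w')\|^2\le\gamma\,d(w,w')$ for all $w,w'$. Then $\gamma\le\alpha(d)\le2\gamma$. In particular, $1+\gamma\le\rho_d(2)\le4\gamma$.
\end{corollary}

\begin{proof}
For $p$ uniform on $\{w,w'\}$, we have $B(p)=d(w,w')/2$, and $I(p,P)$ is the Jensen--Shannon divergence between $P_w$ and $P_{w'}$. This divergence is the square of a Hilbert-space distance \cite{FT04}. Hence \eqref{eq:alpha} gives $\gamma\le\alpha(d)$.

Conversely, let $V(p)=\E\|\phi(W)-\E\phi(W)\|^2$. With $W'$ an independent copy of $W$,
\[
B(p)\le\E\,d(W,W')\le2V(p)\le2\min_v\E\|\phi(W)-\phi(v)\|^2\le2\gamma B(p).
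\]
Suppose $\phi$ has $m$ coordinates. Let $P$ output a uniform index $i\le m$ and a bit with mean $\frac12+\epsilon\phi_i(w)$. The second derivative of binary entropy is continuous and equals $-4$ at $\frac12$. Therefore $I(p,P)=(2\epsilon^2/m)(1+o(1))V(p)$ as $\epsilon\to0$, uniformly in $p$. This gives $\alpha(d)\le2\gamma$.
\end{proof}

Classification error, Hamming distance and all $\ell_1$ metrics have $\gamma=1$. For them $\rho_d(3)\le3$, whatever the number of meanings. The path metric of a bounded-degree expander has $\gamma=\Omega(\log N)$ by its spectral gap, so it admits no guarantee independent of $N$. For any metric, a designer can embed the meanings in Euclidean space and send a geometrically distributed number of noisy coordinates. At $\Lambda=2$, this is within a factor four of the optimal $\rho_d$.

\section{Numerical Results}

Table~\ref{tab:frontier} evaluates the formulas of Theorem~\ref{thm:frontier}. Under squared error, raising $\Lambda$ from $1.5$ to $3$ lowers the performance factor from $3$ to $1.68$. Accepting still slower learning gains little, since the factor never falls below the ski-rental constant $e/(e-1)\approx1.58$.

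\begin{table}[ht]
\centering
\caption{Smallest guaranteed performance factor $\rho$ for a given learning cost $\Lambda$}
\label{tab:frontier}
\begin{tabular}{lccccc}
\toprule
Distortion & $\Lambda=1.5$ & $\Lambda=2$ & $\Lambda=3$ & $\Lambda=5$ & $\Lambda=10$\\
\midrule
Logarithmic, $\beta=2$ & 3 & 2 & 1.500 & 1.429 & 1.379\\
Logarithmic, $\beta=10$ & 3 & 2 & 1.649 & 1.571 & 1.546\\
Squared error & 3 & 2 & 1.679 & 1.607 & 1.587\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

The conflict between performance and learnability suggested in \cite{LK25} is unavoidable, and its size is now known exactly for logarithmic loss and squared error. One fixed language can come within a factor two of the best design for every source while paying two nats of cost per nat of uncertainty. Neither constant can be lowered without raising the other. Open problems include closing the gap in Theorem~\ref{thm:general} for large $\Lambda$ and attaining the frontier with computationally efficient receivers.

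\appendices

\section{Proof of Theorem~\ref{thm:condition}}\label{app:condition}

For $W\sim p$, let $C(p)=I(W;S)+\beta B(W|S)$. This is the least expected cost of one transmission for a receiver that knows $p$. It is finite and nonnegative, and it is concave because it is an infimum of linear functions.

We use a form of soft covering. Fix a chain $Z-W-S$, where $Z$ is finite with law $\pi$ of full support. Let $\lambda(z,\cdot)$ be the density of $P_{S|Z=z}$ with respect to $P_S$. Draw an array $\cC=(z_{\theta,t})_{\theta\le M,\,t\le T}$ with independent entries of law $\pi$, and pick a uniform row $\theta$. Set $Z_t=z_{\theta,t}$, and generate each $(W_t,S_t)$ from $Z_t$ through the chain, independently over $t$. Let $O_t=(S^{t-1},\cC)$.

\begin{lemma}\label{lem:cover}
For every $t\le T$ and $s\in(0,1]$,
\[
I(W_t;O_t)\le s^{-1}M^{-s}\;\E[\pi(Z)^{-s}]\;\big(\E[\lambda(Z,S)^s]\big)^T.
\]
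\end{lemma}

\begin{proof}
Averaged over the array, the pairs $(Z_i,S_i)$ are i.i.d. Hence
\[
I(W_t;O_t)\le I(Z_t;O_t)=I(Z_t;\cC|S^{t-1})\le I(\cC;S^{t-1},Z_t)=\E\ln\frac1M\sum_{\theta'}\Xi_{\theta'},
\]
where
\[
\Xi_{\theta'}=\frac{\mathbf 1[z_{\theta',t}=Z_t]}{\pi(Z_t)}\prod_{i<t}\lambda(z_{\theta',i},S_i).
\]
Given $\theta$, its row and the messages, each $\Xi_{\theta'}$ with $\theta'\ne\theta$ has mean one. Jensen's inequality therefore bounds the expectation by $\E\ln(1+\Xi_\theta/M)$. Now use $\ln(1+u)\le u^s/s$, independence, and $\E\lambda^s\ge e^{sI(Z;S)}\ge1$.
\end{proof}

\paragraph{(i) implies (ii)}
Fix $\epsilon>0$ and take $M=\lceil e^{T(I(Z;S)+\epsilon)}\rceil$. Each array defines a family of sources $p_{\theta,t}=P_{W|Z=z_{\theta,t}}$. Use the receiver provided by (i) for that family. Averaging \eqref{eq:def} over $\theta$ and $\cC$ gives
\[
\frac1T\sum_t\E J_t\le\rho L(W|Z)+\Lambda\big(I(Z;S)+\epsilon\big)+o(1)\qquad(T\to\infty).
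\]
On the other hand, $\E J_t\ge\E\,C(P_{W_t|O_t})$.

Since $\lambda$ is bounded, $s^{-1}\ln\E\lambda^s\to I(Z;S)$ as $s\downarrow0$. For a small fixed $s$, Lemma~\ref{lem:cover} then gives $\max_tI(W_t;O_t)\to0$. By Pinsker's inequality, $P_{W_t|O_t}\to P_W$ in probability, uniformly in $t$. These posteriors lie in the face of the simplex that has $P_W$ in its relative interior. On that face, the concave function $C$ is continuous at $P_W$. As $C\ge0$, we obtain $\E J_t\ge C(P_W)-o(1)$ uniformly in $t$. Letting $T\to\infty$ and then $\epsilon\to0$ proves \eqref{eq:condition}.

\paragraph{(ii) implies (iii)}
Let $\Omega$ be the finite set of pairs $(\theta,w^T)$ with $\sum_t\ell_{\nu_{\theta,t}}(w_t)<\infty$. Fix any law $\omega$ on $\Omega$ and consider its Bayes receiver. Apply \eqref{eq:condition} with $Z=\theta$, conditionally on $S^{t-1}$:
\begin{align*}
\E J_t&=I(W_t;S_t|S^{t-1})+\beta B(W_t|S^t)\\
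&\le\rho L(W_t|\theta,S^{t-1})+\Lambda I(\theta;S_t|S^{t-1})
\le\rho\,\E\,\ell_{\nu_{\theta,t}}(W_t)+\Lambda I(\theta;S_t|S^{t-1}).
\end{align*}
The information terms sum to $I(\theta;S^T)\le\ln|\Theta|$.

Associate with each receiver the vector
\[
f(\theta,w^T)=\sum_t\E[J_t\mid w^T]-\rho\sum_t\ell_{\nu_{\theta,t}}(w_t)-\Lambda\ln|\Theta|,\qquad(\theta,w^T)\in\Omega.
\]
These vectors are bounded below by a common constant. Those with finite entries form a convex set, because receivers may randomize. We have shown that for every $\omega$ of full support, this set contains an $f$ with $\langle\omega,f\rangle\le0$.

Suppose that no $f$ has all its entries below $1$. A separating hyperplane then gives a law $\omega$ with $\langle\omega,f\rangle\ge1$ on the whole set. Mixing $\omega$ with a small amount of the uniform law gives it full support and keeps $\langle\omega,f\rangle\ge\frac12$. This is a contradiction, so \eqref{eq:individual} holds for some receiver.

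\paragraph{(iii) implies (i)}
Choose $\nu_{\theta,t}$ optimal for $p_{\theta,t}$ and average \eqref{eq:individual} over the source. \qed

\section{Proof of Necessity in Theorem~\ref{thm:frontier}}\label{app:converse}

We use Definition~\ref{def:learn} only for stationary sources, and we begin with case (a). Fix integers $n>x\ge0$ and let $q>n$ be prime. The meanings are the polynomials over $\mathbb F_q$ of degree less than $n$. The label of $w$ is $Y=(X,w(X))$, with $X$ uniform on $\mathbb F_q$. Every prior has $B(p)\le\ln q$, so
\begin{equation}\label{eq:oracle}
L(p)\le\min\{H(p),\ \beta\ln q\}.
\end{equation}
Suppose that this problem has a $(\rho,\Lambda)$-learnable language for every $q$. Below, $o(1)$ refers to $q\to\infty$.

\paragraph{The information profile}
Let $W$ be uniform and let $S$ be its message. Independently, draw distinct uniform points $X_1,\dots,X_n$. Given these points, the values $W(X_i)$ are independent and uniform. For $0\le y\le n$, put
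\[
Z^{(y)}=\big(X_i,W(X_i)\big)_{i\le n-y},\qquad h(y)=\frac{I(W;S|Z^{(y)})}{\ln q}.
\]
Given $Z^{(y)}$, the meaning is uniform on $q^y$ polynomials. In particular $h(0)=0$. For $y\ge1$, the chain rule gives
\[
\delta_y:=h(y)-h(y-1)=\frac{I\big(W(X_{n-y+1});S\,\big|\,Z^{(y)},X_{n-y+1}\big)}{\ln q}\in[0,1].
\]
Independence of the values implies $\sum_iI(W(X_i);S|X_1,\dots,X_n)\le I(W;S)$. Each term on the left equals $\delta_n\ln q$, so
\begin{equation}\label{eq:last}
\delta_n\le h(n)/n.
\end{equation}

A fresh label uses a point outside $Z^{(y)}$ with probability at least $1-n/q$. It is then distributed like $(X_{n-y+1},W(X_{n-y+1}))$. Thus $I(W;Y|S,Z^{(y)})\ge(1-n/q)(1-\delta_y)\ln q$. Writing $\Gamma(y)=h(y)+\beta(1-\delta_y)$, we obtain
\begin{equation}\label{eq:Gamma}
I(W;S|Z^{(y)})+\beta I(W;Y|S,Z^{(y)})\ge\big(\Gamma(y)-o(1)\big)\ln q.
\end{equation}

\paragraph{The performance constraint}
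For a family with one stationary source $p$, letting $T\to\infty$ in \eqref{eq:def} gives $C(p)\le\rho L(p)$. Apply this to each conditional law of $W$ given $Z^{(y)}$ and average. By \eqref{eq:oracle} and \eqref{eq:Gamma},
\begin{equation}\label{eq:perf}
\Gamma(y)\le\rho\min\{y,\beta\}+o(1),\qquad1\le y\le n.
\end{equation}

\paragraph{The learning constraint}
We claim that
\begin{equation}\label{eq:learn}
\Gamma(n)\le\rho x+\Lambda\big(h(n)-h(x)\big)+o(1).
\end{equation}
Let $Z=Z^{(x)}$, so that $I(Z;S)=(h(n)-h(x))\ln q$. If time-varying sources are allowed, the claim follows from \eqref{eq:condition}. We now derive it from stationary sources alone.

Fix $\epsilon\in(0,1)$ and take $M=\lceil\exp(T(I(Z;S)+\epsilon\ln q))\rceil$ in Lemma~\ref{lem:cover}. Here $\pi\ge q^{-2n}$ and $\lambda\le q^n$. Moreover $\E\max\{\ln\lambda,0\}\le I(Z;S)+1$, because $\E[1/\lambda]\le1$. Hoeffding's lemma, applied to $\max\{\ln\lambda,0\}$, gives
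\[
\ln\E\lambda^s\le s\big(I(Z;S)+1\big)+\tfrac18s^2n^2\ln^2q.
\]
Choose $s=\epsilon/(n^2\ln q)$. For all large $q$, the lemma yields
\[
I(W_t;O_t)\le\frac{n^2\ln q}{\epsilon}\exp\Big(\frac{2\epsilon}n-\frac{T\epsilon^2}{2n^2}\Big).
\]
Fix $T$, depending only on $n$ and $\epsilon$, so that this is at most $\epsilon\ln q$.

Let $m=\lceil\ln q\rceil$. Draw an $M\times m$ array $(z_{\theta,j})$ with independent entries of law $\pi$, and define the stationary sources
\[
p_\theta=\frac1m\sum_{j=1}^mP_{W|Z=z_{\theta,j}}.
\]
Each has entropy at most $x\ln q+\ln m$. Averaging \eqref{eq:def} over $\theta$ and the array, and using \eqref{eq:oracle}, gives
\begin{equation}\label{eq:upper}
\frac1T\sum_t\E J_t\le\big[\rho x+\Lambda\big(h(n)-h(x)+\epsilon\big)+o(1)\big]\ln q.
\end{equation}

Generate $W_t$ by first choosing a uniform column $j_t$. Since $T$ is fixed, the columns $j_1,\dots,j_T$ are distinct with probability $1-o(1)$. Condition on any distinct choice. The selected columns form the array $\cC$ of Lemma~\ref{lem:cover}, and the others act as independent randomness for the receiver. With $Y_t$ a fresh label of $W_t$, the conditional expected cost at time $t$ is at least
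\begin{align*}
I(W_t;S_t|O_t)+\beta I(W_t;Y_t|S_t,O_t)
&=I(W;S)+\beta I(W;Y|S)-I(S_t;O_t)-\beta I(Y_t;O_t|S_t)\\
&\ge I(W;S)+\beta I(W;Y|S)-\beta I(W_t;O_t)\\
&\ge\big(\Gamma(n)-\beta\epsilon-o(1)\big)\ln q.
\end{align*}
The first inequality uses $\beta\ge1$ and data processing. Costs are nonnegative when columns repeat. Comparing with \eqref{eq:upper} proves \eqref{eq:learn}, since $\epsilon$ is arbitrary.

\paragraph{Solving the constraints}
Pass to a sequence of primes along which the bounded vector $(h(y))_{y\le n}$ converges. The limit satisfies \eqref{eq:last}, \eqref{eq:perf} and \eqref{eq:learn} without error terms. Put
\[
g(y)=\rho y+(\rho-1)\beta-h(y).
\]
The inequality $\Gamma(y)\le\rho y$ is equivalent to $(\beta-1)g(y)\le\beta g(y-1)$. With $b=\beta/(\beta-1)$, it follows that
\begin{equation}\label{eq:g}
g(x)\le(\rho-1)\beta\,b^x.
\end{equation}
Next, add $1/\Lambda$ times \eqref{eq:learn} to $1-1/\Lambda$ times the inequality $\Gamma(n)\le\rho\beta$. The term $h(n)$ cancels, leaving
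\[
\frac{\rho\beta}{\Lambda}+\Big(1-\frac1\Lambda\Big)\rho x\le g(x)+\beta\delta_n.
\]
By \eqref{eq:last} and $h(n)\le\Gamma(n)\le\rho\beta$, we have $\delta_n\le\rho\beta/n$. Substitute \eqref{eq:g}, let $n\to\infty$, and divide by $\rho\beta b^x$:
\[
\Big[\frac1\Lambda+\Big(1-\frac1\Lambda\Big)\frac x\beta\Big]b^{-x}\le1-\frac1\rho.
\]
Since $x$ is arbitrary, \eqref{eq:frontier} follows.

\paragraph{Squared error}
Fix any $\beta'>1$. Represent the $q^n$ polynomials by orthogonal vectors of squared norm $2\beta'(\ln q)/\beta$, and keep $Y$ as an auxiliary variable. For every prior,
\[
\beta B(p)=\beta'\Big(1-\sum_wp(w)^2\Big)\ln q
\ge\beta'\Big(1-\max_wp(w)\Big)\ln q
\ge\beta'\big(I(W;Y)-\ln2\big).
\]
The last step is Fano's inequality for $H(W(X)|X)=I(W;Y)$. Also $L(p)\le\min\{H(p),\beta'\ln q\}$.

Apply the displayed bound to the receiver's posteriors. Every lower bound on cost above then holds with $\beta'$ in place of $\beta$, up to $\beta'\ln2=o(\ln q)$, and \eqref{eq:oracle} holds with $\beta'$ as well. Hence $1/\rho+\psi_{\beta'}(\Lambda)\le1$. For any $u\ge0$, take $x=\lfloor u\beta'\rfloor$ in the definition of $\psi_{\beta'}$ and let $\beta'\to\infty$. This gives $1/\rho+\psi_\infty(\Lambda)\le1$. \qed

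\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

\paragraph{Lower bound}
Let $A$ be $(\rho,\Lambda)$-learnable at a small weight $\beta$. Fix a prior $p$ and write $I=I(p,A)$. Apply \eqref{eq:condition} once with $Z=W$ and once with $Z$ constant:
\begin{equation}\label{eq:two}
\beta B(W|S)\le(\Lambda-1)I,\qquad I+\beta B(W|S)\le\rho\beta B(p).
\end{equation}
Let $L_0$ denote $L$ at the weight $\beta_0=\sqrt\beta$. The bounds $-\ln u\ge1-u$ and $1-e^{-u}\ge u(1-u)$, applied in \eqref{eq:ell}, give
\[
I+\beta_0B(W|S)\ge L_0(p)\ge\beta_0(1-\beta_0d_{\max})B(p).
\]
Since $I\le\rho\beta_0^2B(p)$, it follows that $B(W|S)\ge(1-\eta)B(p)$ with $\eta=\beta_0(d_{\max}+\rho)$. Substituting into \eqref{eq:two} yields, for all $p$,
\[
B(p)\le\frac{\Lambda-1}{(1-\eta)\beta}\,I(p,A)\le\frac{(\Lambda-1)(\rho-1+\eta)}{1-\eta}\,B(p).
\]
Thus the language itself can serve as the channel in \eqref{eq:alpha}. Letting $\beta\to0$ gives $\alpha(d)\le(\Lambda-1)(\rho-1)$.

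\paragraph{Upper bound}
Assume $\alpha(d)<\infty$, and let $P$, $\kappa$ and $\alpha'$ satisfy \eqref{eq:alpha}. Let $S$ consist of $\tau$ independent outputs $Y_1,\dots,Y_\tau$ of $P$, where $\tau$ is geometric on $\{0,1,\dots\}$ with mean $m=\beta\kappa/(\Lambda-1)$. Then $\Pr(\tau>a)=m\Pr(\tau=a)$. For a fresh output $Y$,
\[
I(W;S)=\sum_{a\ge0}\Pr(\tau>a)\,I(W;Y_{a+1}|Y_1,\dots,Y_a)=m\,I(W;Y|S).
\]
The left inequality of \eqref{eq:alpha}, applied to posteriors, gives $\beta B(W|S)\le\beta\kappa I(W;Y|S)=(\Lambda-1)I(W;S)$. Therefore, for any chain $Z-W-S$,
\begin{equation}\label{eq:geo}
I(W;S)+\beta B(W|S)\le\Lambda I(W;S|Z)+\Lambda I(Z;S).
\end{equation}
For any prior $p$, let $\hat W$ attain $L(p)$, with $\hat W-W-S$ a Markov chain. The right inequality of \eqref{eq:alpha} gives
\[
I(W;S)\le I(W;\hat W)+m\,I(W;Y|\hat W)
\le I(W;\hat W)+\frac{\alpha'\beta}{\Lambda-1}\,\E\,d(W,\hat W)
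\le\max\Big\{1,\frac{\alpha'}{\Lambda-1}\Big\}L(p).
\]
Apply this conditionally on $Z$ in \eqref{eq:geo}. Condition \eqref{eq:condition} then holds with $\rho=\Lambda\max\{1,\alpha'/(\Lambda-1)\}$, so the language is $(\rho,\Lambda)$-learnable by Theorem~\ref{thm:condition}.

For $\Lambda\le1+\alpha(d)$, letting $\alpha'\downarrow\alpha(d)$ gives $\rho_d(\Lambda)\le\alpha(d)+\alpha(d)/(\Lambda-1)$. For larger $\Lambda$, monotonicity gives $\rho_d(\Lambda)\le\rho_d(1+\alpha(d))\le\alpha(d)+1$. \qed

\end{document}
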